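# Oscillatory instability of Belief Propagation without Replica Symmetry Breaking in epidemic inference on random regular graphs of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the seeds of an epidemic are inferred from a later snapshot, Belief Propagation (BP) can fail to converge although the model is known exactly. This has been attributed to finite-size effects and, more recently, to replica symmetry breaking under the Nishimori conditions. We prove that at large degree a third mechanism produces this failure. We study the Susceptible-Infectious model with deterministic transmission, observed without noise at a fixed time $T$, on random regular graphs of large fixed degree. The results hold with a probability that tends to one with the degree. Let $K$ be the size of a ball of radius $T$, let $\gamma\ge1/K$ be the seed probability, and keep $\Lambda=K^2\gamma(1-\gamma)^K$ fixed. Then BP has a unique fixed point. It is asymptotically exact and Kesten-Stigum stable, and the posterior is replica symmetric. Yet the Jacobian of BP has $2T$ eigenvalues near the roots of $\zeta^{2T}=-\Lambda$. For $\Lambda<1$, parallel BP always converges. For $\Lambda>1$, almost every small perturbation of the fixed point grows into a permanent oscillation. For $T\ge2$ and $\Lambda>\sec^{2T}(\pi/2T)$, no uniform damping restores convergence, but a scalar feedback on $\gamma$ does. We also prove that convergence returns at smaller seed probabilities.

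## I. Introduction

Bayesian inference on a large sparse network usually comes down to computing posterior marginals, and Belief Propagation (BP) is the standard tool for this. Statistical physics offers a rule for when it works: on a locally tree-like random graph, BP is expected to converge if the measure is replica symmetric (RS). Replica symmetry is in turn expected under the Nishimori conditions, that is, when the prior and the likelihood are known [4]. The second expectation has been proved in the presence of weak side information [5, 6]. Those proofs do not address the convergence of BP.

Epidemic inference does not follow this rule. Ghio, Aragon, Biazzo and Zdeborová [2] found parameters where Bayes-optimal BP does not converge, and conjectured a finite-size effect. Braunstein, Budzynski and Mariani [3] met the same failure in the infinite-size cavity equations. With Ricci-Tersenghi [1], they then linearized these equations for the deterministic Susceptible-Infectious (SI) model on cubic graphs. They found numerically an unstable interval of seed probabilities, and interpreted it as a Kesten-Stigum instability towards replica symmetry breaking (RSB). The model has since been cited as an example of RSB on the Nishimori line [7].

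In this work we analyze the onset of the instability rigorously, for any fixed observation time and large degree. The instability exists, has a sharp threshold, and persists in arbitrarily large graphs. But it occurs inside an RS phase, at a BP fixed point that is unique and exact.

Its cause is a delayed negative feedback. Suppose that BP slightly overestimates the density of seeds. After $T$ sweeps, the infected nodes appear better explained than they are, and ask less of the nodes around them. After $T$ more sweeps, the seed density is underestimated. The gain of this loop is $\Lambda$.

The closest earlier work is that of Caltagirone, Krzakala and Zdeborová [8]. Using state evolution, they found that approximate message passing can drift off the Nishimori line through the mean of its estimate. There, damping and parameter learning help. Modulation instabilities of lattice glasses [9] are related as well. It is known that damping cannot stabilize an eigenvalue with real part above one [10], and Watanabe [11] recently gave a Gaussian model with such an eigenvalue. Our damping threshold has the form of the secant condition for cyclic feedback systems [12].

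Here we control the full nonlinear iteration on a typical sparse Bayes-optimal instance, from every initial condition and for all times. The main obstacle is that such an instance contains a positive density of regions where the messages are far from typical. We absorb them into a norm weighted along paths, in the spirit of the treatment of high-degree vertices in [13]. The theorems do not cover degree three, which we discuss in Sec. IV.

## II. Methods

### A. Epidemic inference on networks

*SI model and observations.* Let $G$ be a uniformly random $d$-regular graph on $N$ nodes, and put $q=d-1$. Each node is a seed ($x_i=1$) independently with probability $\gamma$. Transmission is deterministic, so node $i$ is infected at time $T$ exactly when it is *covered*, meaning that a seed lies within distance $T$. We then write $o_i=1$. Otherwise $i$ is healthy and $o_i=0$. An instance consists of $G$ and $\mathcal O=\{o_i\}$.

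A node is *excluded* ($\chi_i=0$) if a healthy node lies within distance $T$, and *allowed* ($\chi_i=1$) otherwise. Under the Nishimori conditions the posterior is

$$P(x\mid G,\mathcal O)\propto \mathbb I[\text{all infected nodes are covered}]\prod_i y_i^{x_i},\qquad y_i=\frac{\chi_i\gamma}{1-\gamma}.\tag{1}$$

*Belief-Propagation algorithm.* The branch of a directed edge $i\to j$ is the tree of non-backtracking walks that start at its *tail* $i$ and do not step first to $j$. The tail has depth $0$. A seed configuration on a branch is *valid* if it covers all infected nodes at depth at least $T$. Its *state* is:

- $\mathsf D_b$, if the deepest uncovered infected node has depth $b<T$;
- otherwise $\mathsf S_a$, if the shallowest seed has depth $a<T$;
- otherwise $\varnothing$.

Such labels are classical for distance domination on trees [15]. Order them as

$$\varnothing<\mathsf S_{T-1}<\mathsf D_0<\mathsf S_{T-2}<\mathsf D_1<\dots<\mathsf S_0<\mathsf D_{T-1}.$$

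A message $\mu_{i\to j}$ is a distribution on the states. Let $g_{i\to j}$ be the law of the largest of independent samples from $\mu_{k\to i}$, $k\in\partial i\setminus j$. One parallel sweep $\mu'=\Phi(\mu)$ of BP is

$$\mu'_{i\to j}\propto y_i\,\delta_{\mathsf S_0}+\sum_{s\ne \mathsf D_{T-1}}g_{i\to j}(s)\,\delta_{\pi_i(s)}.\tag{2}$$

Here $\pi_i(\mathsf S_a)=\mathsf S_{a+1}$ with $\mathsf S_T=\varnothing$, and $\pi_i(\mathsf D_b)=\mathsf D_{b+1}$. Also $\pi_i(\varnothing)=\mathsf D_0$ if $i$ is infected, and $\pi_i(\varnothing)=\varnothing$ if it is healthy.

Define $g_i$ in the same way from all $d$ neighbors. The belief that $i$ is a seed is zero if $i$ is excluded, and otherwise

$$m_i=\frac{y_i}{y_i+\sum_a g_i(\mathsf S_a)}.$$

Appendix A derives (2), which is a compressed form of the equations of [1, 14]. A *run* is a sequence $\mu^{t+1}=\Phi(\mu^t)$ in which no normalization vanishes. Every strictly positive initial condition gives a run, because the states of the true configuration keep a positive weight.

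*Two notions of stability.* Let $J$ be the Jacobian of $\Phi$ at a fixed point, acting on perturbations that vanish wherever the messages do. It has a block $J_{ee'}$ whenever the message on $e'$ enters the update of $e$, which we write $e'\to e$. The spectrum of $J$ governs the linearized iteration, which is what [1] follows numerically. The Kesten-Stigum criterion concerns instead the growth of

$$\Gamma_n=\frac1{Nd}\sum_{e_0\to\dots\to e_n}\|J_{e_ne_{n-1}}\cdots J_{e_1e_0}\|^2 .$$

### B. Ensemble and scaling

Put

$$K=1+d\sum_{k<T}q^k,\qquad c=K\gamma,\qquad p=(1-\gamma)^K,\qquad \ell=Kp,\qquad\Lambda=c\ell .$$

Thus a tree-like ball of radius $T$ holds on average $c$ seeds and $\ell$ healthy nodes.

*Standing assumptions.* Fix $T\ge1$, a compact interval $I\subset(0,\infty)$ and $\varepsilon>0$. Except in Theorem 4, we assume

$$\gamma\ge1/K,\qquad\Lambda\in I,\qquad d\ge d_0(T,I,\varepsilon).$$

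In this range $\Lambda$ decreases with $\gamma$, and $c=\ln K+\ln\ln K-\ln\Lambda+o(1)$.

Constants $C$ depend only on $T$ and $I$. Constants $C_d$ may also depend on $d$. The symbol $o(1)$ refers to $d\to\infty$, and is uniform in $N$, in time and in the initial condition. Appendix B defines a set $\mathcal T_N$ of *typical* instances and shows that $\liminf_{N\to\infty}\mathbb P(\mathcal T_N)=1-o(1)$.

*Order parameter.* We follow the excess number of seeds per ball according to BP, and compare it with a scalar map:

$$\sigma_t=K\Big(\frac1N\sum_i m_i^t-\gamma\Big),\qquad f(\sigma)=\Lambda(e^{-\sigma}-1).$$

The map $f\circ f$ is bounded and increasing. Its derivative is strictly log-concave and equals $\Lambda^2$ at $0$, and its nonzero fixed points come in pairs of opposite signs. Hence $0$ attracts every orbit of $f$ if $\Lambda<1$. If $\Lambda>1$, there is a unique two-cycle $\sigma_-<0<\sigma_+$, and it attracts every nonzero orbit.

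## III. Results

### A. An exact but unstable fixed point

**Theorem 1.** *Under the standing assumptions, the following hold on typical instances.*

*(a) BP has exactly one fixed point $\mu^*$, with beliefs $m_i^*$.*

*(b) Let $x_{>r}^{(i)}$ be the true seed variables at distance greater than $r$ from $i$. Then*

$$\lim_{r\to\infty}\limsup_{N\to\infty}\mathbb E\Big[\frac{\mathbb I[\mathcal T_N]}N\sum_i\big|P(x_i=1\mid G,\mathcal O,x_{>r}^{(i)})-m_i^*\big|\Big]=0 .\tag{3}$$

*(c) For all $n$, $\Gamma_n\le C_d(C/d)^n$.*

*(d) $J$ has one simple eigenvalue within $o(1)$ of each root of $\zeta^{2T}=-\Lambda$. All its other eigenvalues are $o(1)$.*

Averaging over $x_{>r}^{(i)}$ shows that the $m_i^*$ are asymptotically the posterior marginals. For $j$ at distance greater than $r$ from $i$, the posterior covariance of $x_i$ and $x_j$ is bounded by the posterior mean of the $i$-th term of (3). So the overlap of two posterior samples concentrates, which excludes static RSB. Equation (3) also excludes the point-to-set correlations that signal dynamic RSB.

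By (c) and (d), the Kesten-Stigum parameter is $O(1/d)$, while the growth rate of linearized BP is $\Lambda^{1/2T}+o(1)$.

### B. Instability of Belief Propagation

**Theorem 2.** *Under the standing assumptions, the following hold on typical instances, with $t_0=4T+1$.*

*(a) Every run satisfies $\sigma_{t+2T}=f(\sigma_t)+o(1)$ for all $t\ge t_0$.*

*(b) If $\Lambda\le1-\varepsilon$, every run converges geometrically to $\mu^*$.*

*(c) If $\Lambda\ge1+\varepsilon$, every run either converges to $\mu^*$ or has a time $t$ such that, uniformly in $n\ge0$,*

$$\sigma_{t+4Tn}=\sigma_++o(1),\qquad \sigma_{t+4Tn+2T}=\sigma_-+o(1).$$

*The second alternative holds for Lebesgue-almost every initial condition in a neighborhood of $\mu^*$.*

*(d) Let $T\ge2$ and $\Lambda\ge\sec^{2T}(\pi/2T)+\varepsilon$. For every $\eta\in(0,1)$, the strictly positive initial conditions from which the damped iteration $\mu\mapsto(1-\eta)\mu+\eta\Phi(\mu)$ converges to $\mu^*$ form a null set.*

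### C. Restoring convergence

A *controlled run* performs sweep $t$ with $\gamma$ replaced by $\gamma+\xi_t/K$, where $|\xi_t|\le\Lambda+1$. The beliefs and $\sigma_t$ are still computed with the true $\gamma$.

**Theorem 3.** *Under the standing assumptions, take $\xi_t=-\sigma_t$, truncated to $[-\Lambda-1,\Lambda+1]$. On typical instances every such run converges geometrically, and*

$$\frac1N\sum_i|m_i^t-m_i^*|\le C_d\big(2^{-t/2T}+|\sigma^*|\big).$$

*Here $\sigma^*$ is the value of $\sigma$ at $\mu^*$, and $\mathbb I[\mathcal T_N]\,\sigma^*\to0$ in probability as $N\to\infty$.*

The posterior marginals can therefore be computed to any fixed average accuracy in time linear in $N$, even where every damping fails.

Plain BP also recovers when $\gamma$ is lowered to $K\gamma\le\ln K-\ln\ln K-C$.

**Theorem 4.** *For every $T\ge1$ there is $C_1$ with the following property. Let $d$ be large and let $\gamma\in(0,1)$ satisfy $\ell\ge C_1\ln K$. For large $N$, with probability $1-o(1)$, all runs reach the same fixed point within $4T+\log_dN$ sweeps.*

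### D. Reduction to a delay equation

By Lemma A1, after $4T$ sweeps the support of each message no longer depends on the run. Let $\mathcal M$ be the set of message families with these supports. For two controlled runs, we mark the second with a tilde and write $\Delta$ for differences.

**Proposition 5.** *On a typical instance there is a complete metric on $\mathcal M$, inducing its usual topology, with the following properties. Let $R_t$ be the distance between two controlled runs at time $t\ge t_0$. Put $\mathcal N_t=R_t+\max_s|\Delta\xi_s|$, where maxima are over $t\le s<t+2T$. Then*

$$|\sigma_t|\le C,\qquad\sigma_{t+2T}=f(\sigma_t+\xi_t)+o(1),\tag{4}$$

$$R_t\le C_d,\quad\frac1N\sum_i|\Delta m_i^t|\le C_dR_t,\quad|\Delta\sigma_t|\le CR_t,\quad R_{t+1}\le C(R_t+|\Delta\xi_t|),\tag{5}$$

$$\Delta\sigma_{t+2T}=f(\sigma_t+\xi_t)-f(\tilde\sigma_t+\tilde\xi_t)+o(1)\,\mathcal N_t,\tag{6}$$

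$$R_{t+2T}\le C\max_s|\Delta\sigma_s+\Delta\xi_s|+o(1)\,\mathcal N_t.\tag{7}$$

The errors in (6) and (7) are proportional to the difference between the runs. This is what yields exact conclusions at fixed $d$.

Appendix C proves the proposition and Theorem 1(c, d). Appendix B proves Theorem 4. We deduce the remaining statements here.

*Proof of Theorem 1(a).* In logarithmic coordinates $\mathcal M$ is a Euclidean space. By Lemma A1, $\Phi$ maps it to itself and $\Phi^{4T}(\mathcal M)$ is bounded. A continuous self-map of $\mathbb R^n$ with a bounded iterate has a fixed point [16].

Regard two fixed points as constant runs at distance $R$. Since $f$ is decreasing, (6) gives $|\Delta\sigma|\le o(1)R$. Then (7) gives $R\le o(1)R$, so $R=0$. Note also that $\sigma^*=o(1)$, by (4). ∎

*Proof of Theorem 1(b).* Start a run from the point masses on the states of the true configuration. If the ball of radius $t+3T$ around $i$ is a tree, then

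$$m_i^t=P(x_i=1\mid G,\mathcal O,x^{(i)}_{>t}).$$

Given $G$, this variable has mean $\gamma$ and depends on the seeds in a ball of bounded radius. The fraction of other nodes vanishes as $N\to\infty$. By Chebyshev's inequality, $\sigma_t\to0$ in probability for each fixed $t$.

Compare this run with $\mu^*$. By (6),

$$|\sigma^*|\le|\sigma^*-f(\sigma^*)|\le|\sigma_{t+2T}|+C|\sigma_t|+o(1)R_t.$$

Inserting this in (7) gives

$$R_{t+2T}\le\tfrac12R_t+C\max_{t\le s\le t+2T}|\sigma_s|.$$

Iterate from $R_{t_0}\le C_d$, let $N\to\infty$ and then $t\to\infty$. With (5), this proves (3). It also proves that $\mathbb I[\mathcal T_N]\,\sigma^*\to0$ in probability. ∎

*Proof of Theorem 2.* Part (a) is (4). For the other parts, compare a run with $\mu^*$. Let $t_n=t_0+2Tn$ and

$$a_n=\max_{t_n\le s<t_{n+1}}|\sigma_s-\sigma^*|,\qquad b_n=R_{t_n}.$$

By (7), $b_{n+1}\le C_*a_n+o(1)b_n$ for a constant $C_*$.

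(b) Fix $\delta>0$ with $(1-\varepsilon)e^\delta<1$. By (4) and the global attraction of $0$, eventually $|\sigma_t|\le\delta$. From then on, (5) and (6) give $a_{n+1}\le\Lambda e^\delta a_n+o(1)b_n$. The matrix of these two inequalities has spectral radius $\Lambda e^\delta+o(1)<1$.

(c) Fix $\delta>0$ with $(1+\varepsilon)e^{-\delta}>1$. Suppose that $|\sigma_t|>\delta$ for some $t\ge t_0$. By (4) and the monotonicity of $f\circ f$, the sequence $\sigma_{t+2Tn}$ comes within $o(1)$ of the two-cycle and stays there.

Otherwise, $a_{n+1}\ge\Lambda e^{-\delta}a_n-o(1)b_n$ for all $n$. Suppose that $a_n>b_n/(4C_*)$ for some $n$. Then $a_{n+1}\ge(\Lambda e^{-\delta}-o(1))a_n$ and $b_{n+1}\le2C_*a_n$. So the inequality persists and $a_n\to\infty$, contradicting (4). Therefore $b_{n+1}\le b_n/2$ for all $n$, which proves the dichotomy.

It also shows that a convergent run starting close enough to $\mu^*$ never leaves a prescribed neighborhood of it. Now use a standard fact. If a $C^1$ map has a fixed point with an eigenvalue of modulus above one, the points whose orbits stay in a small neighborhood lie on a local center-stable manifold, and so form a null set [17]. It applies by Theorem 1(d).

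(d) The eigenvalue $\zeta$ near $\Lambda^{1/2T}e^{\mathrm i\pi/2T}$ has real part above one. Hence $|1-\eta+\eta\zeta|>1$ for every $\eta$, and the same fact applies to the damped map. As in [18], it remains to show that preimages of null sets are null. It suffices that the rational function $\det[(1-\eta)\,\mathrm{Id}+\eta D\Phi]$ is not identically zero.

Evaluate it where all messages equal $\delta_{\mathsf S_0}$. Since $q\ge2$, the derivative $D\Phi$ there reads only the $\mathsf D_{T-1}$ entries of a perturbation, and its output has no such entries. Thus $(D\Phi)^2=0$, and the determinant is a power of $1-\eta$. ∎

*Proof of Theorem 3.* By (4), $\sigma_t\ge-\Lambda-o(1)$ for $t\ge t_0+2T$, so $\sigma_t+\xi_t\ge0$. For $t\ge t_0+4T$ it follows that $-\Lambda-o(1)\le\sigma_t\le o(1)$. From then on $\xi_t=-\sigma_t$.

Compare the run with its own shift by one sweep. Then $\Delta\sigma_s+\Delta\xi_s=0$, and $\mathcal N_t\le CR_t$ by (5). So (7) gives $R_{t+2T}\le R_t/2$, and the run converges geometrically. Comparing it with $\mu^*$ instead gives $R_{t+2T}\le R_t/2+C|\sigma^*|$. The bound follows from (5). ∎

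## IV. Discussion and Perspectives

At large degree, the onset of non-convergence in this model involves no breaking of replica symmetry. The posterior is described by the same unique fixed point on both sides of $\Lambda=1$. The growth of a linearized perturbation is therefore not sufficient evidence of RSB. At a fixed point without symmetry, the contributions of different paths add coherently, and $J$ can be unstable while $\Gamma_n$ decays rapidly.

The proof of Theorem 1(b) also suggests why the failure can look like a finite-size effect. A run whose beliefs are true conditional probabilities has $\sigma_t\to0$ as $N\to\infty$, so only finite-size fluctuations excite the unstable modes. The final amplitude of the oscillation, however, does not vanish with $N$.

The following comparison is an extrapolation outside the range of our theorems. For $d=3$ and $T=8$, as in [1], one has $K=766$.

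| Condition | Value of $\gamma$ | Edge of the BP instability in [1] |
|---|---|---|
| $\Lambda=1$ | $0.0114$ | $0.010$ |
| $\Lambda=\sec^{16}(\pi/16)\approx1.36$ | $0.0110$ | $0.010$ |
| $\ell=\ln K$ | $0.0062$ | $0.0063$ |

The last line is the heuristic point where a ball contains about one allowed non-seed. The agreement suggests that the same mechanism acts on cubic graphs. We do not account for the wider interval that [1] obtains by population dynamics.

We conjecture that the instability fills the range between Theorems 2 and 4, so that the unstable interval is $|K\gamma-\ln K|\le\ln\ln K+O(1)$. Small degrees, stochastic transmission and sequential updates also remain open.

## References

[1] A. Braunstein, L. Budzynski, M. Mariani and F. Ricci-Tersenghi, *Evidence of Replica Symmetry Breaking under the Nishimori conditions in epidemic inference on graphs*, arXiv:2502.13249.

[2] D. Ghio, A. L. M. Aragon, I. Biazzo and L. Zdeborová, Phys. Rev. E **108**, 044308 (2023).

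[3] A. Braunstein, L. Budzynski and M. Mariani, Phys. Rev. E **108**, 064302 (2023).

[4] L. Zdeborová and F. Krzakala, Adv. Phys. **65**, 453 (2016).

[5] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008).

[6] J. Barbier and D. Panchenko, Commun. Math. Phys. **393**, 1199 (2022).

[7] A. V. Dell'Abate and L. Budzynski, arXiv:2608.02373.

[8] F. Caltagirone, F. Krzakala and L. Zdeborová, *On convergence of approximate message passing*, arXiv:1401.6384.

[9] O. Rivoire, G. Biroli, O. C. Martin and M. Mézard, Eur. Phys. J. B **37**, 55 (2004).

[10] Y. Watanabe and K. Fukumizu, arXiv:1002.3307.

[11] Y. Watanabe, arXiv:2611.29381.

[12] E. D. Sontag, Syst. Control Lett. **55**, 177 (2006).

[13] E. Mossel and A. Sly, Probab. Theory Relat. Fields **148**, 37 (2010).

[14] F. Altarelli, A. Braunstein, L. Dall'Asta, A. Lage-Castellanos and R. Zecchina, Phys. Rev. Lett. **112**, 118701 (2014).

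[15] P. J. Slater, J. ACM **23**, 446 (1976).

[16] F. E. Browder, Duke Math. J. **26**, 291 (1959).

[17] M. W. Hirsch, C. C. Pugh and M. Shub, *Invariant Manifolds* (Springer, 1977).

[18] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, Math. Program. **176**, 311 (2019).

[19] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

[20] E. Lubetzky and A. Sly, Duke Math. J. **153**, 475 (2010).

[21] B. D. McKay, N. C. Wormald and B. Wysocka, Electron. J. Combin. **11**, R66 (2004).

## Appendix A: BP equations for deterministic spreading

### 1. The recursion on states

A seed at depth $a$ of one sub-branch covers depth $b$ of another exactly when $a+b+2\le T$, that is, when $\mathsf S_a>\mathsf D_b$. A sub-branch in state $\mathsf D_b$ has no seed at depth $T-b$ or less. Its seeds therefore cannot cover depth $b$ or more in another sub-branch. They also lie deeper than $a$ whenever $\mathsf S_a>\mathsf D_b$.

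Suppose that $i$ is not a seed, and let $s$ be the largest incoming state.

- If $s=\mathsf S_a$, all infected nodes are covered and the shallowest seed has depth $a+1$.
- If $s=\mathsf D_b$, the deepest uncovered infected node has depth $b+1$. This is invalid when $b=T-1$.
- If $s=\varnothing$, then $i$ is uncovered and every other infected node is covered.

If $i$ is a seed, it covers all remaining infected nodes and the state is $\mathsf S_0$. This proves (2), and the formula for $m_i$ follows in the same way.

The recursion of [1] evaluates the same sums on the same trees, using pairs of infection times. Ours merges configurations that act identically on the rest of the tree, and removes excluded seeds from the start. All our statements refer to (2).

### 2. Supports

**Lemma A1.** *In a controlled run with $t\ge4T$, the support of $\mu_e^t$ depends only on the instance and on $e$. Its positive entries are at least $1/C_d$.*

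*Proof.* Cut the branch at depth $t$. Draw independent seeds at depths below $t$, and independent boundary states from $\mu^0$. Represent $\mathsf S_a$ by a pendant path with a seed at depth $t+a$, and $\mathsf D_b$ by one with a single infected node at depth $t+b$. Then $\mu_e^t$ is the law of the state, conditioned on validity.

Let $\omega$ be a valid configuration with state $s$, for some run and some time at least $4T$. Let $\omega'$ be valid for another such run and time. Form a new configuration that follows $\omega$ at depths below $2T$, makes every allowed node at depths in $[2T,4T)$ a seed, and follows $\omega'$ elsewhere.

Infected nodes at depths in $[T,3T)$ keep the cover they had in $\omega$. Deeper ones keep the cover they had in $\omega'$. So the new configuration is valid. Its state is $s$, since only seeds at depths below $2T$ affect the state. The prescribed pattern has probability at least $1/C_d$ and is independent of the deeper variables. ∎

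### 3. Additive coordinates

For a message with $\mu(\varnothing)>0$, put

$$\alpha_a=\ln\frac{\mu(\le\mathsf S_a)}{\mu(<\mathsf S_a)},\qquad\beta_b=\ln\frac{\mu(\le\mathsf D_b)}{\mu(<\mathsf D_b)}.$$

Distribution functions multiply under maxima. The coordinates of $g_{i\to j}$ are therefore the sums $A_a$ and $B_b$ of the incoming $\alpha_a$ and $\beta_b$. Define $A_{-1}=\ln(1+y_i)$, and read $1-e^{-B_{-1}}$ as $o_i$.

Fix $a+b=T-1$, so that $\mathsf D_{b-1}<\mathsf S_a<\mathsf D_b<\mathsf S_{a-1}$ are consecutive. Divide (2) by $g_{i\to j}(\le\mathsf S_a)$. The outputs $\mathsf S_a$ and $\mathsf D_b$ then have weights

$$u=(e^{A_{a-1}}-1)\,e^{B_b},\qquad v=(1-e^{-B_{b-1}})\,e^{-A_a}.$$

The outputs below $\mathsf S_a$ come from all inputs $\le\mathsf S_a$, except the one sent to $\mathsf D_b$. Their total weight is $1-v$. Hence

$$\alpha_a'=\ln\Big(1+\frac u{1-v}\Big),\qquad\beta_b'=-\ln\Big(1-\frac v{1+u}\Big).\tag{A1}$$

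In particular, by concavity of the logarithm,

$$A_{a-1}\le\alpha'_a\le\frac{A_{a-1}e^{B_b}}{1-v},\qquad\frac v{1+u}\le\beta_b'\le-\ln(1-v)\le B_{b-1}.\tag{A2}$$

## Appendix B: Typical instances

We use three facts about random regular graphs as $N\to\infty$, with $L=\lfloor\frac1{10}\log_dN\rfloor$.

- With high probability, all nontrivial adjacency eigenvalues have modulus at most $3\sqrt d$ [19].
- With high probability, each ball of radius $2L$ contains at most one cycle [20].
- For $k\le L$, the expected number of $k$-cycles is at most $d^k$ [21].

We condition on a graph with the first two properties.

### 1. Atypical nodes

In the regular tree, two balls of radius $T$ with centers at distance $r\ge1$ share at most $Cd^{T-\lceil r/2\rceil}$ nodes. In $G$, two nodes are joined by at most $C$ non-backtracking walks of length at most $2T$. Lifting to the tree therefore gives two estimates.

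First, if $w$ is at distance $r\ge1$ from $i$, at most $Cd^{T-\lceil r/2\rceil}$ non-backtracking walks of length $T$ from $i$ end within distance $T$ of $w$. Second, the balls of radius $T$ around $k$ distinct nodes have a union of size $kK-O(k^2d^{T-1})$. Thus

$$\mathbb P(k\text{ given nodes are healthy})=p^k\exp O(k^2c/d).\tag{B1}$$

Let $H_r$ count the healthy nodes at distance $r$ from $i$, for $1\le r\le2T$. Put $\nu_r=2\ell d^{\lceil r/2\rceil}$ and $k=\lfloor d^{1/3}\rfloor$. Then $\nu_r\ge d^rp$ and $\nu_r\ge k$. By (B1), the $k$-th factorial moment of $H_r$ is at most $2\nu_r^k$. Markov's inequality gives $\mathbb P(H_r\ge3\nu_r)\le2^{1-k}$.

Call $i$ *atypical* if it is infected and more than $C_0\ell K$ of its non-backtracking walks of length $T$ end at excluded nodes. For a large constant $C_0$, the first estimate shows that this forces $H_r\ge3\nu_r$ for some $r$.

A directed edge is *regular* if its tail is at distance at least $3T$ from every atypical node. It is *good* if this distance exceeds $3T$. All edges feeding a good edge are regular. An edge fails to be good with probability at most $e^{-d^{1/4}}$, and this event depends only on seeds within distance $6T$ of its tail.

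### 2. Weights

Give good edges the weight $1/2$ and all other edges the weight $d^{2T+4}$. The weight of a walk $e_1\to\dots\to e_k$ is the product of its edge weights. Let $h(e)$ be the supremum of $1$ and of the weights of all walks ending with $e$. For $e'\to e$,

$$h(e)\ge\begin{cases}h(e')/2&\text{if }e\text{ is good},\\ d^{2T+4}h(e')&\text{otherwise.}\end{cases}\tag{B2}$$

Write $\|\cdot\|$ for the root mean square over directed edges. An instance is *typical* if it satisfies the eigenvalue bound, its fraction of excluded nodes is within $2\ell^2$ of $\ell$, and

$$\|h\,\mathbb I[h>1]\|\le e^{-d^{1/6}}.\tag{B3}$$

**Lemma B1.** $\liminf_N\mathbb P(\mathcal T_N)=1-o(1)$.

*Proof.* By (B1) and inclusion-exclusion, a node with a tree-like neighborhood is excluded with probability in $[\ell-\ell^2,\ell]$. These events have a finite range of dependence, so the excluded fraction concentrates.

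A *trail* is a non-backtracking walk with no repeated directed edge. A trail of length $k\le L$ lies in a ball with at most one cycle. It consists of at most two geodesic pieces and at most one turn around that cycle. So each of its tails is within distance $12T$ of at most $C$ others.

Call a trail *heavy* if its weight exceeds $1$. It then has at least $k/(C\ln d)$ edges that are not good. A fraction $1/C$ of these can be chosen to depend on disjoint sets of seeds. Hence a given trail of length $k\le L$ is heavy with probability at most

$$2^k\exp\Big(-\frac{kd^{1/4}}{C\ln d}\Big)\le e^{-kd^{1/5}}.$$

There are at most $Nd^k$ trails of length $k$. With high probability, none with length in $[L/3,L]$ is heavy. Then no longer trail is heavy either, since it splits into pieces of such lengths.

A closed trail of length at most $L$ is a cycle. The expected number of heavy oriented cycles of these lengths is at most $\sum_k2d^ke^{-kd^{1/5}}=o(1)$. So with probability $1-o(1)$ no closed trail is heavy.

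Erasing closed trails from a walk then never lowers its weight. Thus $h(e)$ equals $\hat h(e)$, the same supremum restricted to trails of length at most $L$. Finally,

$$\mathbb E\big[\hat h(e)^2\,\mathbb I[\hat h(e)>1]\big]\le\sum_{k\ge1}d^{(4T+9)k}e^{-kd^{1/5}}\le e^{-d^{1/5}/2}.$$

Markov's inequality gives (B3). ∎

### 3. Proof of Theorem 4

Remove a node $v$ from its ball of radius $2T$. At least $d-2$ of the remaining components are trees attached to $v$ by a single edge. In such a component, a *witness* is a node at distance $T$ from $v$ that no seed other than $v$ covers.

The numbers $M$ of witnesses in these components are independent, and $\mathbb EM\ge q^{T-1}p\ge\ell/(2d)$. Two distinct balls share $O(d^{T-1})$ nodes and $p\ge1/K$, so $\mathbb EM(M-1)\le2(\mathbb EM)^2$. The second moment inequality gives $\mathbb P(M>0)\ge\frac14\min(1,\ell/d)$.

Call $v$ *resolved* if at least two of these components contain a witness. This fails with probability at most $de^{-\min(d,\ell)/5}\le d^{1-C_1/5}$. A resolved non-seed is excluded, because its witnesses are healthy.

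Suppose that all nodes within distance $4T$ of the tail of $e$ are resolved. A true seed at depth below $2T$ in the branch of $e$ has a witness among its descendants. This witness has depth at least $T$, and no other allowed node can cover it. So every valid configuration agrees with the true one at depths below $2T$. For $t\ge4T$, the message $\mu_e^t$ is thus the same point mass in every run.

Call the other edges *uncertain*. This event depends on seeds within distance $6T$ of the tail. As in Lemma B1, for large $C_1$ a trail of length $k\le L$ is entirely uncertain with probability at most $d^{-100k}$. With probability $1-o(1)$, there is then no uncertain trail of length $L$ and no shorter uncertain cycle. The uncertain messages depend on each other acyclically, and they settle within $L$ further sweeps. ∎

## Appendix C: Stability analysis on a single instance

Throughout this appendix the instance is typical.

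### 1. A priori bounds

Let $n_a(e)$ count the allowed nodes at depth $a$ in the branch of $e$.

**Lemma C1.** *In every controlled run with $t\ge4T$, each regular edge has $\mu(\varnothing)>0$ and*

$$(1-C/c)\,\gamma n_a\le\alpha_a\le(1+C/c)\,\gamma q^a,\qquad\beta_b\le Cpq^b.$$

*Each $\alpha_a$ and $\beta_b$ is either zero or at least $p/C$. If the tail is infected, then $A_{T-1}\ge c-C$.*

*Proof.* First replace the vanishing $y_i$ and the vanishing initial entries by a small positive number, so that (A2) applies everywhere. We use it three times.

1. The inequality $\alpha'_a\ge A_{a-1}$ gives the lower bound on $\alpha_a$ at all edges for $t\ge T$. At an infected tail that is not atypical, it follows that $A_{T-1}\ge(1-C/c)\gamma(q^T-C_0\ell K)\ge c-C$.
2. Hence $\beta_0'\le Cp$ at every tail that is not atypical. Since $\beta'_b\le B_{b-1}$, the bound on $\beta_b$ holds for $t\ge2T$ at distance at least $T$ from the atypical nodes.
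3. Hence $e^{B_b}/(1-v)\le1+C\ell$ at distance greater than $T$. The upper bound on $\alpha_a$ follows for $t\ge3T$ at distance at least $2T$.

These bounds are uniform, so they survive as the small number tends to zero. In particular $\mu(\varnothing)>0$.

At distance greater than $2T$, (A2) now gives $\beta_0'\ge o_ip/C$, and $B_{b-1}/2\le\beta'_b\le B_{b-1}$ for $b\ge1$. After $T$ more sweeps, each $\beta_b$ on a regular edge is zero or at least $p/C$. Finally, $\alpha_a=0$ if $n_a=0$, and $\alpha_a\ge\gamma/2\ge p$ otherwise. ∎

### 2. Averaging operators

For a function $Z$ on directed edges, let $\Pi Z$ be its mean and put $(PZ)_e=q^{-1}\sum_{e'\to e}Z_{e'}$. Then $\|P\|\le1$ and $\Pi P=P\Pi=\Pi$.

Let $\bar P$ average over all $d$ edges entering the tail, so that $\|P-\bar P\|\le2/q$. Its output depends only on the tail. On such functions it acts as the adjacency matrix divided by $d$. Hence

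$$\|P^2-\Pi\|\le\frac C{\sqrt d},\qquad\|PZ-\Pi Z\|\le\frac{C\|Z\|}{\sqrt d}\quad\text{if }Z\text{ depends only on the tail.}\tag{C1}$$

**Lemma C2.** *Let $0\le\varphi\le C$ be a function with $\|\varphi\|=o(1)$, acting by multiplication. Then $\varphi P^2$ and $P\varphi P$ have operator norm $o(1)$.*

*Proof.* The first claim follows from (C1), because $\varphi\Pi$ has norm $\|\varphi\|$.

For the second, the norm of $\bar P\varphi\bar P$ is at most that of the $N\times N$ matrix $(\varphi_{k\to i}/d)$. Let $U$ be the set of nodes $k$ with $d^{-1}\sum_i\varphi_{k\to i}>\|\varphi\|^{1/2}$. By Markov's inequality, $|U|\le N\|\varphi\|^{1/2}$.

The part of the matrix with $k\notin U$ has norm at most $C\|\varphi\|^{1/4}$, by its row and column sums. The part with $k\in U$ is dominated entrywise by $C/d$ times the adjacency matrix restricted to $k\in U$. By the eigenvalue bound, its norm is at most $C(\sqrt{|U|/N}+3/\sqrt d)$. ∎

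### 3. The delay equation

On regular edges define $Y\in\mathbb R^{2T}$ by

$$\alpha_a=\gamma q^a(1+Y_a/c),\qquad\beta_b=pq^bY_{T+b},\qquad0\le a,b<T.$$

On a good edge, Lemma C1 places $X=PY$ in the convex box

$$-c\le X_a\le C,\qquad0\le X_{T+b}\le C,$$

with also $X_{T-1}\ge-C$ if the tail is infected.

In this box, $A_{T-1}=c+X_{T-1}+O(c/d)$ and $B_{T-1}=\ell X_{2T-1}+O(1/d)$. The other sums, and all the values of $u$ and $v$, are $O(c/d)$. Up to relative errors $O(c/d)$, (A1) therefore reads

$$\alpha'_0=\chi_i\gamma(1+\xi/c)e^{B_{T-1}},\qquad\beta_0'=o_ie^{-A_{T-1}},\qquad\alpha'_a=A_{a-1},\qquad\beta'_b=B_{b-1},$$

for $a,b\ge1$. Since $c\ell=\Lambda$, we obtain, up to errors $O(1/c)$,

$$\begin{aligned}Y_0'&=\chi_i(\Lambda X_{2T-1}+\xi)-(1-\chi_i)c,\\ Y_T'&=o_ie^{-X_{T-1}},\\ Y_k'&=X_{k-1}\qquad(k\ne0,T).\end{aligned}\tag{C2}$$

Put $\bar X=\bar PY$. At an allowed tail of a good edge, $\sum_ag_i(\mathsf S_a)=1-\ell\bar X_{2T-1}+O(\ell^2)$. Thus

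$$Km_i=\chi_i(c+\Lambda\bar X_{2T-1})+O(1/c).\tag{C3}$$

The same estimates hold for complex arguments within distance one of the box. By Cauchy's inequality, the errors in (C2) and (C3) also have first derivatives $O(1/c)$. In particular, the update at a good edge is $C$-Lipschitz in $(X,\xi)$.

*Proof of (4).* In this proof only, set $Y=0$ on non-regular edges. By (B3), edges that are not good contribute negligibly to all the averages below.

Put $z_t=\Pi Y^t$. The mean of $1-n_a/q^a$ is the excluded fraction, which is $O(1/c)$. So Lemma C1 gives $|z_t|\le C$.

For two good edges with the same tail, the values of $X^{t-1}$ differ by $O(c/d)$, and hence so do those of $Y^t$. Since $|Y^t|\le Cc$, (C1) gives

$$\|X^t-z_t\|\le Cc/\sqrt d\qquad(t\ge t_0).\tag{C4}$$

Now average (C2) and (C3). Healthy nodes are excluded, and $c$ times the excluded fraction is $\Lambda+o(1)$. Up to $o(1)$,

$$\sigma_t=\Lambda(z_{t,2T-1}-1),\qquad z_{t+1,0}=\sigma_t+\xi_t,\qquad z_{t+1,T}=e^{-z_{t,T-1}},$$

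and $z_{t+1,k}=z_{t,k-1}$ for $k\ne0,T$. Thus $z_{t+T,T-1}=\sigma_t+\xi_t+o(1)$, and $T$ further steps give (4). ∎

### 4. Differences between two runs

On a non-regular edge, let $Y$ now denote the logarithmic coordinates $\ln[\mu(s)/\mu(s_0)]$. Here $s_0$ is the lowest state of the support and $s$ runs over its other states. Pad this vector with zeros to length $2T$. Define

$$W_e^t=\Delta Y_e^t/h(e),\qquad R_t=\|W^t\|.$$

On regular edges we may extend the coordinates $Y$ outside the range of Lemma C1 so that each varies over all of $\mathbb R$. This makes the metric complete and changes nothing along runs.

Each weight in (2) is a polynomial with nonnegative coefficients. It is of degree at most one in $y_i$ and can be written as linear in each incoming message. So in logarithmic coordinates, the update and the belief are $C$-Lipschitz in each incoming message and in $\xi$.

On regular edges the nonzero $\alpha_a$ and $\beta_b$ lie in $[p/C,1]$. The two coordinate systems are therefore $d^{T+1}$-Lipschitz functions of each other. Consequently, at every edge and node,

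$$|\Delta Y^{t+1}|\le d^{2T+4}\big(P|\Delta Y^t|+|\Delta\xi_t|\big),\qquad K|\Delta m^t|\le d^{2T+4}\,\bar P|\Delta Y^t|.\tag{C5}$$

Together with Lemma A1 and (B3), this gives the first two bounds in (5).

On good edges the first constant in (C5) improves to $C$. Dividing by $h$ and using (B2), we obtain at every edge

$$|W^{t+1}|\le C\big(P|W^t|+|\Delta\xi_t|\big).\tag{C6}$$

This gives the last bound in (5).

Let $-\kappa_t$ be the slope of $z\mapsto e^{-z}$ between $z_{t,T-1}$ and $\tilde z_{t,T-1}$. Define the $2T\times2T$ matrix $F_t$ by

$$(F_tw)_0=\Lambda w_{2T-1},\qquad(F_tw)_T=-\kappa_tw_{T-1},\qquad(F_tw)_k=w_{k-1}\quad(k\ne0,T).$$

Let $\mathbf e_0$ be the first basis vector. We claim that

$$W^{t+1}=F_tPW^t+\Delta\xi_t\,\mathbf e_0+E_t,\qquad|E_t|\le\varphi_t\big(P|W^t|+|\Delta\xi_t|\big),\tag{C7}$$

where $0\le\varphi_t\le C$ and $\|\varphi_t\|=o(1)$.

By (B3) and (C4), all but a fraction $o(1)$ of the edges have three properties: the tail is allowed; $h=1$ on the edge and on those feeding it; and $X^t,\tilde X^t$ are within $o(1)$ of $z_t,\tilde z_t$. On these edges, (C2) and the mean value theorem give (C7) with $\varphi_t=o(1)$. On the others, (C6) gives it with $\varphi_t=C$. This proves the claim.

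Put $w_t=\Pi W^t$. Averaging (C7) and using Cauchy-Schwarz,

$$w_{t+1}=F_tw_t+\Delta\xi_t\,\mathbf e_0+o(1)\big(R_t+|\Delta\xi_t|\big).\tag{C8}$$

Next apply (C7) twice. The leading term $F_{t+1}F_tP^2W^t$ is within $o(1)R_t$ of a constant, by (C1). By (C6), the errors that involve $W^t$ are dominated by $C(P\varphi_tP+\varphi_{t+1}P^2)|W^t|$. Lemma C2 then gives

$$\|W^{t+2}-w_{t+2}\|\le o(1)\big(R_t+|\Delta\xi_t|+|\Delta\xi_{t+1}|\big).\tag{C9}$$

For the beliefs, use (C3) at the nodes whose incoming edges all have $h=1$. Use (C5), (B3) and Cauchy-Schwarz at the others. Since the excluded fraction is $o(1)$,

$$\Delta\sigma_t=\Lambda w_{t,2T-1}+o(1)R_t.\tag{C10}$$

This completes the proof of (5).

By (C8) and (C10), for $t\le s<t+2T$,

$$w_{s+1,0}=\Delta\sigma_s+\Delta\xi_s+o(1)\,\mathcal N_t.$$

By (C8), each coordinate of $w_{t+2T}$ is a bounded multiple of one of these numbers, up to $o(1)\mathcal N_t$. With (C9), this proves (7).

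Following the value $w_{t+1,0}$ to the last coordinate gives

$$\Delta\sigma_{t+2T}=-\Lambda\kappa_{t+T}(\Delta\sigma_t+\Delta\xi_t)+o(1)\,\mathcal N_t.$$

By the proof of (4), $-\Lambda\kappa_{t+T}$ is within $o(1)$ of the slope of $f$ between $\sigma_t+\xi_t$ and $\tilde\sigma_t+\tilde\xi_t$. This proves (6), and with it Proposition 5. ∎

### 5. Proof of Theorem 1(c, d)

Express $J$ in the coordinates $Y$ and put $\hat J=h^{-1}Jh$. The proofs of (C6)–(C9) apply to derivatives at $\mu^*$ as they do to differences.

By (C6), each block of $\hat J$ has norm at most $C/q$. A product of $n$ blocks of $J$ along a walk ending with $e$ therefore has norm at most $h(e)(C/q)^n$. There are $q^n$ such walks, and $\|h\|\le2$. By Lemma A1, returning to the original coordinates costs a factor $C_d$. This proves (c).

Since $\sigma^*=o(1)$, we may replace $F_t$ by the matrix $F$ with $\kappa=1$. It satisfies $F^{2T}=-\Lambda\,\mathrm{Id}$, and its eigenvalues are the $2T$ distinct roots $\zeta_k$ of $\zeta^{2T}=-\Lambda$.

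Extend $\hat J$ by zero on the coordinates that are absent because of the supports. This adds only zero eigenvalues. By (C2) and (C4), only a fraction $o(1)$ of the edges have an absent coordinate, so deleting these coordinates changes $\Pi$ by $o(1)$ in operator norm. Equations (C8) and (C9) now give, in operator norm,

$$\hat J^{2T}=-\Lambda\Pi+o(1),\qquad\hat J^{2T+1}=-\Lambda F\Pi+o(1).$$

Both leading operators are diagonalizable with condition number at most $C$. By the Bauer-Fike theorem and continuity of eigenvalues, $\hat J^{2T+1}$ has exactly one eigenvalue near each $-\Lambda\zeta_k$, and all its other eigenvalues are $o(1)$.

So $\hat J$ has exactly $2T$ eigenvalues $\zeta$ that are not $o(1)$. The first identity forces $\zeta^{2T}=-\Lambda+o(1)$ for each of them. Dividing, $\zeta=\zeta^{2T+1}/\zeta^{2T}=\zeta_k+o(1)$, with one eigenvalue for each $k$. This proves (d). ∎
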